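\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\spnewtheorem{construction}[theorem]{Construction}{\bfseries}{\rmfamily}
\newcommand{\FM}{\textsc{FM}}
\newcommand{\Fil}{\mathscr{F}}
\newcommand{\cls}{\mathcal{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Tri}{\mathcal{T}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ecc}{\theta_{\mathrm e}}

\title{A complexity dichotomy for combinatorial filter reduction on hereditary classes of compatibility graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A complexity dichotomy for combinatorial filter reduction}
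\institute{}

\begin{document}
\maketitle

\begin{abstract}
Which patterns of compatibility among a robot's information states make its memory hard to compress?
Minimizing a combinatorial filter is NP-hard, and earlier work has responded with sufficient conditions for efficient solution and with hardness results for particular families.
This paper locates the boundary for every hereditary class of compatibility graphs, that is, every class closed under deleting vertices.
We consider deterministic filters whose observation alphabet is part of the input, and define one explicit graph parameter $\kappa$.
Minimization takes polynomial time if $\kappa$ is bounded on the compatibility graphs in the class, and is NP-complete otherwise.
The algorithm uses Horn, dual-Horn and 2-CNF satisfiability to handle zipper constraints that cannot be repaired.
Its exponent depends on $\kappa$, which is unavoidable unless $\mathrm{FPT}=\mathrm{W}[1]$.
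For hereditary classes that are also closed under disjoint union the boundary is simple: the problem is polynomial if all compatible states have comparable neighborhoods, and otherwise is NP-complete even with two observations and two outputs.
\end{abstract}

\section{Introduction}

A robot seldom needs to remember everything it has sensed.
Combinatorial filters~\cite{tovar,okane} make this precise: a filter is a finite transition system that turns observations into outputs, and the size of its smallest faithful replacement measures the memory that a task demands.
Because some observation sequences never occur, two states can be \emph{compatible}, meaning that no possible future tells them apart, without being equivalent.
Reducing a filter amounts to covering the graph of compatible pairs with few cliques, subject to \emph{zipper constraints}: when states are merged, their successors must be merged too.

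The compatibility graph can be computed before any merger is attempted.
One would therefore like to know which of its properties guarantee that minimization is easy, whatever the zipper constraints turn out to be.
We answer this for all properties that survive the deletion of vertices.
These include planarity, chordality, perfection, and bounds on degree, treewidth or clique size.

\subsection{Related Work}

The formulation by closed covers goes back to Paull and Unger~\cite{paull}, for incompletely specified machines, and Pfleeger~\cite{pfleeger} proved that problem NP-complete.
For filters, hardness is due to O'Kane and Shell~\cite{okane}, and the covering formulation to Zhang and Shell~\cite{cover}.
Saberifar et al.~\cite{saberifar} study special cases and parameters of the transition structure.

Two papers of Zhang and Shell are closest to this one.
In~\cite{general} they show that minimization stays hard on chordal compatibility graphs, and that zipper constraints can be repaired after the fact when their targets have comparable neighborhoods.
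In~\cite{fpt} they enumerate the constraints that cannot be repaired.
The resulting parameterized algorithm depends on the clique number, the clique cover number, and the order structure of the constraints.
The product of the first two parameters bounds the number of states, so this leaves open which infinite families of compatibility graphs are tractable.

We borrow three ideas.
From~\cite{general} come the realization of a graph by a filter and the use of zippers to make an edge prohibitively expensive.
The three kinds of formula in our algorithm are tractable cases of Schaefer's theorem~\cite{schaefer}.
The six-vertex configurations that we call suns are familiar from hereditary clique-Helly graphs~\cite{prisner}.

\subsection{Contributions}

We define a graph parameter $\kappa$ (Definition~\ref{def:tame}) and prove a dichotomy (Theorem~\ref{thm:main}).
For filters whose compatibility graphs lie in a given hereditary class, with the alphabet part of the input, minimization is polynomial if $\kappa$ is bounded on those graphs and NP-complete if it is not.
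So, assuming $\mathrm{P}\ne\mathrm{NP}$, no hereditary condition on the compatibility graph gives a further tractable case, and none gives a problem of intermediate complexity.
We know of no earlier classification of this kind for state minimization.

Among hereditary classes closed under disjoint union, the comparable-neighborhood condition of~\cite{general,fpt} turns out to be exactly the boundary, even over a binary alphabet (Corollary~\ref{cor:union}).
In general it is not, and the true boundary is delicate.
Table~\ref{tab:examples} gives examples.
In its first three rows, every graph has just one edge whose ends have incomparable neighborhoods.

\begin{table}[t]
\centering
\caption{Instances of the dichotomy. Each entry stands for all induced subgraphs of the graphs shown, over all $n$. Here $+$ is disjoint union, $P_r$ is the path on $r$ vertices, and the book $B_r^n$ is a clique on $r$ vertices joined to $n$ independent vertices.}
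\label{tab:examples}
\begin{tabular}{l@{\qquad}l}
\hline
Polynomial & NP-complete\\
\hline
$P_4+B_r^n$, for any fixed $r$ & $P_4+nB_2^2$\\
$P_4+nK_{1,n}$ & $P_4+B_2^n+nK_{1,3}$\\
$P_4+B_3^n+nP_3$ & $P_4+B_4^n+nP_3$\\
$P_4+K_n$ & $2P_4+K_n$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

\begin{definition}[filter]
A \emph{filter} $\Fil$ has a finite set $V$ of states, an initial state $v_0$, a finite set $Y$ of observations, a partial transition function $\tau:V\times Y\hookrightarrow V$, and one output for each state.
All states are reachable from $v_0$.
\end{definition}

\medskip\noindent
\fbox{\parbox{0.97\linewidth}{\small
\textbf{Problem: Filter Minimization (\FM)}\\[2pt]
\emph{Input:} A filter $\Fil$.\\
\emph{Output:} A filter with as few states as possible that can trace every sequence traceable on $\Fil$, with the same output.}}
\medskip

\noindent
Statements of NP-completeness refer to the question of whether $k$ states suffice.

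Two states are \emph{compatible} if every sequence that can be traced from both leads to equal outputs.
These pairs are the edges of the \emph{compatibility graph} $G_\Fil$.
We write $N[v]$ for the closed neighborhood of $v$.
For a partial map $f$, the set $f(K)$ is the image of the part of $K$ on which $f$ is defined.

\begin{definition}[closed cover]
A \emph{cover} of a graph $G$ is a list of cliques, its \emph{members}, whose union is $V(G)$.
Repetitions are allowed.
A set is \emph{covered} if it lies inside a single member.
A \emph{zipper system} $\Phi$ is a set of partial maps on $V(G)$ that send cliques to cliques.
A cover is \emph{closed} if $f(K)$ is covered for every member $K$ and every $f\in\Phi$.
The least size of a closed cover is $\opt(G,\Phi)$.
\end{definition}

The maps $\tau(\cdot,y)$ form a zipper system $\Phi_\Fil$ on $G_\Fil$.

\begin{lemma}[\cite{paull}; {\cite[Theorem~24]{cover}}]\label{lem:cover}
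A minimizer of $\Fil$ has $\opt(G_\Fil,\Phi_\Fil)$ states.
A closed cover with $k$ members can be turned, in polynomial time, into an admissible filter with at most $k$ states.
\end{lemma}

Closure here concerns whole cliques, as in~\cite{cover}.
The constraints on pairs used in~\cite{fpt} can be strictly weaker.
To see this, take a triangle $T$, and for each of its edges add a vertex adjacent to the two ends.
Add a disjoint triangle and one map sending it onto $T$.
Four cliques satisfy all constraints on pairs, but a closed cover needs five.
The next lemma shows that this example comes from a filter; its first part adapts~\cite[Theorem~17]{general}.

\begin{lemma}[Realization]\label{lem:real}
Given $G$ and a zipper system $\Phi$, one can build in polynomial time:
\begin{enumerate}[label=(\alph*)]
\item if $G$ is disconnected, a filter with two outputs whose compatibility graph is $G$ and whose minimizer has $\opt(G,\Phi)$ states;
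\item a filter with two observations and two outputs whose compatibility graph consists of some number $L$ of disjoint copies of $G$, and whose minimizer has $L\cdot\opt(G,\Phi)$ states.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Give output $1$ to one component and $0$ to the others, and choose any $v_0$.
Use one observation for each of the following partial maps: each $f\in\Phi$; for each non-adjacent pair, a map sending its two vertices to vertices with different outputs; and for each $v$, the map $v_0\mapsto v$.
All of these send cliques to cliques, so adjacent vertices are compatible.
Non-adjacent vertices are not.
The added maps send each clique to at most one vertex, so they do not affect closure.

(b) Take copies $G_1,\dots,G_L$ with $L\ge2$, one for each map listed in (a), padding with empty maps if necessary.
Output $1$ on $G_1$ only.
The first observation moves each vertex to its counterpart in the next copy, cyclically.
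The second applies the $i$th map to $G_i$, with values in $G_1$, except that a non-adjacent pair is sent to one vertex of $G_1$ and one of $G_2$.
The first observation distinguishes different copies, and within a copy compatibility is as in (a).
The first observation also forces the same sets to be covered in every copy, and the second forces these sets to be closed under $\Phi$. \qed
\end{proof}

\section{Frames and tameness}

\subsection{Frames}

For a graph $G$ on $n$ vertices, let $\mu$ be the number of maximal cliques, $\omega$ the clique number, and $\vc$ the vertex cover number.
Let $\theta$ be the least size of a cover, and $\ecc$ the least size of a cover that covers every edge.
Put $\gap=\mu-\theta$.

A vertex is \emph{simplicial} if it lies in only one maximal clique, and that clique is then also called simplicial.
Let $\Sigma$ be the list of simplicial cliques, and $t$ the number of other maximal cliques.
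Every cover by maximal cliques includes $\Sigma$.
Since $\mu\le n+t$, the maximal cliques can be listed in polynomial time when $t$ is bounded~\cite{tsukiyama}.

The list of all maximal cliques is closed under every zipper system.
The question is thus whether one can do better than $\mu$.

\begin{definition}[frame]
A \emph{frame} is a cover by maximal cliques with fewer than $\mu$ members.
A cover $(K_1,\dots,K_k)$ \emph{follows} a cover $(M_1,\dots,M_k)$ if $K_i\subseteq M_i$ for all $i$.
In a list of cliques, a vertex is \emph{pinned} if it lies in exactly one member and \emph{floats} if it lies in more.
A \emph{floating pair} is a set of two floating vertices that lie in a common member.
\end{definition}

A frame consists of $\Sigma$ and fewer than $t$ \emph{extra} members.
For each non-simplicial maximal clique $M$, the other maximal cliques form a frame $\F_M$.
So frames exist exactly when $t\ge1$.
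If $\gap=1$, the frames are precisely the $\F_M$, and they are minimum covers.

Call an edge $ab$ \emph{incomparable} if neither of $N[a]$ and $N[b]$ contains the other.
Such an edge is the middle edge of an induced $P_4$ or an edge of an induced $C_4$.

\begin{property}\label{prop:basic}
(a) If $G$ has $e$ incomparable edges, then $t<4^e$.
(b) If $t\ge3$, then $\gap\ge2$.
(c) If $t\le c$ and $\omega\le c$, then every frame has at most $2c^3$ more floating pairs than $\Sigma$.
\end{property}
\begin{proof}
(a) Let $M$ be a non-simplicial maximal clique.
Let $M_0$ consist of those $a\in M$ for which $N[a]$ is inclusion-minimal among the vertices of $M$.
Then $M=\bigcap_{a\in M_0}N[a]$, so $M_0$ determines $M$.
For $a\in M_0$ we have $N[a]\ne M$, so some $b\in M$ has $N[a]\not\subseteq N[b]$.
By minimality, $ab$ is incomparable.
Hence $M_0$ is a nonempty set of ends of incomparable edges.

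(b) Suppose $\gap\le1$ and $M_1,M_2,M_3$ are non-simplicial.
No two of them can be omitted together, so for $i\ne j$ some vertex lies in $M_i$, in $M_j$, and in no other maximal clique.
These three vertices form a triangle that lies in no maximal clique, which is absurd.

(c) A new floating pair either lies in an extra member, or lies in a simplicial clique and contains a vertex of an extra member that is pinned in $\Sigma$.
There are at most $c^3$ of each kind. \qed
\end{proof}

\begin{property}\label{prop:sun}
Suppose a cover of a graph by maximal cliques covers all edges, and $A$ is a minimal uncovered clique.
Then $|A|\ge3$.
For any distinct $a_1,a_2,a_3\in A$ there are distinct members $K_i\supseteq A\setminus\{a_i\}$ and vertices $y_i\in K_i$ not adjacent to $a_i$, with all six vertices distinct.
\end{property}
\begin{proof}
By minimality some member $K_i$ contains $A\setminus\{a_i\}$.
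It omits $a_i$, so the three members differ, and being maximal it contains a non-neighbor $y_i$ of $a_i$.
For $j\ne i$, both $a_j$ and $y_j$ are adjacent to $a_i$, so they differ from $y_i$. \qed
\end{proof}

\subsection{The parameter}

A \emph{sun} consists of six distinct vertices $a_1,a_2,a_3,y_1,y_2,y_3$ such that $T=\{a_1,a_2,a_3\}$ and the three sets $S_i=(T\setminus\{a_i\})\cup\{y_i\}$ are triangles.
It need not be induced.
A triangle $\sigma$ is \emph{blocked} if there are a frame and a sun such that $S_1,S_2,S_3$ lie in three different members of the frame, $T\ne\sigma$, and no pair $\{a_i,y_i\}$ lies in $\sigma$.
Repeated members count as different.
Informally, a sun lets a small cover contain the three edges of $T$ without containing $T$, and a zipper from $\sigma$ to $T$ then prohibits $\sigma$.

\begin{definition}[tameness]\label{def:tame}
A graph is \emph{$c$-tame} if $t=0$, or $\vc\le c$, or all of the following hold: $t\le c$; every frame has at most $c$ floating pairs; and at least one of {\rm(H)}, {\rm(D)}, {\rm(B)} is true.
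\begin{enumerate}
\item[\rm(H)] At most $c$ vertices lie in two or more simplicial cliques.
\item[\rm(D)] No edge lies in more than $c$ simplicial cliques.
\item[\rm(B)] At most $c$ vertices lie in three or more simplicial cliques, and no triangle lying in more than $c$ simplicial cliques is blocked.
\end{enumerate}
Let $\kappa(G)$ be the least positive integer $c$ for which $G$ is $c$-tame.
\end{definition}

The letters stand for Horn, dual-Horn and bijunctive.
A $c$-tame graph is also $(c+1)$-tame.
Each condition can be tested in time $n^{O(c)}$ by enumeration.

\section{Minimizing tame filters}

\subsection{Small vertex covers}

\begin{lemma}\label{lem:vc}
If $\vc(G)\le c$, a minimum closed cover can be found in time $n^{2^{O(c)}}|\Phi|^{O(1)}$.
\end{lemma}
\begin{proof}
Let $W$ be a vertex cover of size at most $c$, and $I=V(G)\setminus W$.
The singletons form a closed cover, so a minimum closed cover $\K^\star$ has at most $n$ members.
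No clique contains two vertices of $I$.
Choose for each $v\in I$ a member $K_v^\star$ containing it; at most $c$ members remain.

Guess the remaining members, and one member containing each covered subset of $W$.
Also guess $K_v^\star$ for each $v\in I$ that occurs in a member guessed so far.
This is at most $2c+2^c$ cliques, each chosen from at most $(n+1)2^c$.
Call $v\in I$ \emph{free} if it lies in no guessed member.
A free vertex $v$ lies only in $K_v^\star$.

Start with the guessed members and with $K_v=\{v\}$ for each free $v$.
Whenever the image $f(K)$ of a current member contains a free $v$, add $f(K)$ to $K_v$.
Closure of $\K^\star$ maintains $K_v\subseteq K_v^\star$.
When nothing more can be added, each image containing a free vertex is covered.
Any other image is covered by $\K^\star$, and it lies in $W$ or contains a non-free vertex of $I$.
Either way it lies in a guessed member.
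So the correct guess gives a closed cover of size $|\K^\star|$.
Try all guesses and keep the smallest result that is a closed cover. \qed
\end{proof}

\subsection{Covers that follow a frame}

Now suppose that $G$ satisfies the last alternative of Definition~\ref{def:tame}, and fix one of (H), (D), (B) that holds.
Let $\F=(M_1,\dots,M_k)$ be a frame and $P_i$ the set of pinned vertices of $M_i$.

Let $W$ consist of the vertices in floating pairs and the floating vertices of extra members.
In case (H) add all vertices in two or more simplicial cliques, and in case (B) all those in three or more.
A member contains at most one floating vertex that is in no floating pair, so $|W|\le4c$.
In case (H) every floating vertex is in $W$.
In case (B) each floating vertex outside $W$ lies in exactly two members.

\begin{construction}[Frame formula]\label{con:formula}
For each floating $v\in M_i$ take a variable $x_{v,i}$.
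An assignment describes the cliques $K_i=P_i\cup\{v: x_{v,i}\}$.
For each nonempty $A\subseteq W$, guess a value $h(A)$: either an index $i$ with $A\subseteq M_i$ or, only if $|A|\ge2$, the symbol $\bot$.
For a set $B$, define $\cov(B)$ by the first rule that applies.
\begin{itemize}
\item It is true if $|B|\le1$, or if $B\subseteq W$ and $h(B)\ne\bot$.
\item If $B\subseteq M_j$ and $B$ meets $P_j$, it is the conjunction of $x_{v,j}$ over floating $v\in B$.
\item Otherwise it is false.
\end{itemize}
Writing $x_{A,i}$ for $\bigwedge_{v\in A}x_{v,i}$, the formula consists of:
\begin{enumerate}[label=(\arabic*)]
\item $x_{A,i}$, whenever $h(A)=i$;
\item $\neg x_{A,i}$, whenever $h(A)=\bot$ and $A\subseteq M_i$;
\item $\bigvee_i x_{v,i}$, for each floating $v\notin W$;
\item $x_{A,i}\to\cov(f(P_i\cup A))$, for each $i$, each set $A$ of floating vertices of $M_i$, and each $f\in\Phi$;
\item $\cov(f(A))$, for each pair $A\subseteq W$ with $h(A)\ne\bot$ and each $f\in\Phi$.
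\end{enumerate}
\end{construction}

A member with two or more floating vertices has all of them in $W$.
Hence the formula has polynomial size for fixed $c$, and under (1)--(3) the expression $\cov(B)$ is true exactly when $B$ is covered.
The solutions, taken over all $h$, are therefore the closed covers that follow $\F$.

\begin{lemma}\label{lem:frame}
If some closed cover follows $\F$, then a closed cover with at most $k$ members can be found in time $n^{2^{O(c)}}|\Phi|^{O(1)}$.
\end{lemma}
\begin{proof}
Try every $h$.
In case (H) there are no clauses (3), and the formula is Horn.

In case (D), at most $c^2+c$ members contain a floating pair.
Try all values of their variables.
Every remaining clause has at most one negative literal, so the formula is dual-Horn.

In case (B), call a triangle \emph{heavy} if it lies in more than $c$ simplicial cliques.
At most $c(4c)^3+c$ members contain a non-heavy triangle of floating vertices; try all values of their variables.
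For the other members, delete the constraints (2) and (4) with $|A|\ge3$.
Also delete those constraints (4) with $|A|=2$ for which $f(P_i\cup A)$ contains a pinned vertex.
What remains is a 2-CNF formula, satisfiable for some choice of the guesses.
Let $\K$ be the cover given by any solution.
We turn it into a closed cover.

By (1) and (3), a set $B$ is covered whenever $\cov(B)$ is true.
Consequently every covered pair has covered images.
This follows from (4) with $|A|\le1$ if the pair has a pinned vertex, and from (2) and (5) otherwise.
A set containing a pinned vertex is covered as soon as all its pairs are.
So the deleted constraints with $|A|=2$ hold after all.
If $\K$ covers no heavy triangle, the deleted constraints with $|A|\ge3$ hold vacuously, and $\K$ is closed.

Suppose instead that $\K$ covers a heavy triangle $\sigma$.
Let $H$ be the spanning subgraph of $G$ formed by the covered edges.
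The maps in $\Phi$ send cliques of $H$ to cliques of $H$.
Enlarge each member to a maximal clique of $H$.
If the result covers every clique of $H$, it is closed.
If not, take a minimal uncovered clique of $H$.
It is not $\sigma$, so it contains a triangle $T\ne\sigma$.
Property~\ref{prop:sun}, applied in $H$, gives a sun with $S_1,S_2,S_3$ in different members.
No $\{a_i,y_i\}$ lies in $\sigma$, because $\sigma$ is a clique of $H$.
Enlarging the members to maximal cliques of $G$ gives a frame showing that $\sigma$ is blocked, contrary to (B). \qed
\end{proof}

\begin{algorithm}[t]
\caption{Minimum closed cover of a $c$-tame graph}\label{alg}
\begin{algorithmic}[1]
\IF{$\vc(G)\le c$}
\RETURN the cover found by Lemma~\ref{lem:vc}
\ENDIF
\STATE $\K_{\rm best}\leftarrow$ the list of all maximal cliques
\FOR{each frame $\F$}
\STATE Apply Lemma~\ref{lem:frame} to $\F$; keep any closed cover smaller than $\K_{\rm best}$
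\ENDFOR
\RETURN $\K_{\rm best}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Tractability]\label{thm:alg}
A filter $\Fil$ can be minimized in time $|\Fil|^{2^{O(\kappa(G_\Fil))}}$.
\end{theorem}
\begin{proof}
Find $c=\kappa(G_\Fil)$ by testing $c=1,2,\dots$, and run Algorithm~\ref{alg}.
If the loop is reached, there are $n^{O(c)}$ frames.
If $\opt<\mu$, then enlarging the members of a minimum closed cover to maximal cliques gives a frame of size $\opt$ that this cover follows.
Lemmas~\ref{lem:frame} and~\ref{lem:cover} finish the proof. \qed
\end{proof}

\section{Encoding hard problems with zippers}

Call a class of graphs \emph{hard} if deciding $\opt(G,\Phi)\le k$ is NP-hard for $G$ in the class.
We reduce from \textsc{Max-Cut}, \textsc{3-SAT} and \textsc{Not-All-Equal 3-SAT}~\cite{garey}.
The \emph{length} of a formula is its number of variables plus clauses.

For edges $e$ and $e'$, write $e\Rightarrow e'$ for a map sending the two ends of $e$ onto those of $e'$.
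A cover is closed under it exactly when $e$ is uncovered or $e'$ is covered.
To \emph{forbid} $e$ is to add $e\Rightarrow e'$ for every edge $e'$.
This puts no restriction on covers that avoid $e$, while closed covers with fewer than $\ecc$ members must avoid it.

\subsection{Cuts}

\begin{lemma}\label{lem:cut}
A class is hard if it contains, for all $n$, the graphs in one of the following families:
\begin{enumerate}[label=(\roman*)]
\item $nP_4$;
\item $nC_4$;
\item the \emph{spider}, in which a hub is joined to one end of each of $n$ disjoint edges;
\item $K_{2,n}$, whose side of size two consists of hubs, together with $n$ disjoint copies of $K_2$, all attached to the hubs in the same way (possibly not at all) and to nothing else;
\item $K_{n,n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an instance of \textsc{Max-Cut}.
For each of its edges $uv$ we use three copies of a gadget, some of whose edges are labeled $u$ or $v$.
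All edges with the same label imply one another.
A closed cover thus gives each label a value: $1$ if its edges are covered, and $0$ otherwise.
The \emph{cost} of a gadget is the least number of members meeting its non-hub vertices, given these values.
Brackets denote $0/1$ indicators.

(i) A path with middle edge labeled $u$ and one end edge labeled $v$ costs $3-[u=0,v=1]$.
Together with a second path with the labels exchanged, the cost is $6-[u\ne v]$.

(ii) A cycle with edges labeled $u,v,u,v$ in order costs $4-2[u\ne v]$.

(iii) A leg with inner edge $u$ and outer edge $v$ costs $2-[u=0,v=1]$.
Together with a second leg with the labels exchanged, the cost is $4-[u\ne v]$.

(iv) A vertex of the large side with its edges labeled $u$ and $v$ costs $1+uv$, and a copy of $K_2$ labeled $u$ costs $2-u$.
Two such vertices and two copies of $K_2$, labeled $u$ and $v$, cost $6-[u\ne v]$.

No clique meets the non-hub vertices of two gadgets, and the hubs need at most two further members.
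Since each gadget occurs three times, the optimum determines the size of a maximum cut.

(v) The graph $K_{2n,2n}$ has $nC_4$ as a spanning subgraph, and its $\ecc$ is $4n^2$.
This exceeds $4n$ when $n\ge2$.
Forbid the other edges and use (ii). \qed
\end{proof}

\subsection{Twins}

Adjacent vertices with the same closed neighborhood are \emph{twins}.

\begin{lemma}\label{lem:twins}
Let $H$ be a fixed graph with $\gap(H)\ge2$, and let $z\in V(H)$.
The graphs obtained from $H$ by adding a set $S$ of twins of $z$, of arbitrary size, form a hard class.
\end{lemma}
\begin{proof}
Put $k=\mu(H)-1$ and $h=|V(H)|$.
There are maximal cliques $M\ne M'$ of $H$ such that the others cover $H$.
We define a cover $\mathbb B$ of $H$ and a number $d\ge2$.
\begin{itemize}
\item If $z$ is not simplicial, name $M$ and $M'$ so that $z$ floats in $\F_M$.
Let $\mathbb B=\F_M$, and let $d$ be the number of its members containing $z$.
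\item If $z$ is simplicial, let $\mathbb B$ consist of all maximal cliques except $M$ and $M'$, and let $d=2$.
\end{itemize}
Call a set covered by $\mathbb B$ a \emph{face}.
Choose non-adjacent $b\in M$ and $b'\in M'$.
Let $A$ be minimal among the non-faces with $b\in A\subseteq M$.
Then $A$ is the disjoint union of a face $A_0$ and one vertex $a$.
In the simplicial case choose $A'=A_0'\cup\{a'\}$ likewise, from $b'$ and $M'$.

Take an instance of \textsc{Not-All-Equal 3-SAT} with three distinct variables in each clause.
Let $S$ consist of \emph{bundles} of $kh$ vertices: one for each literal, and $d-2$ dummies.
To \emph{separate} a bundle $X$ from a bundle $Y$, add every map that sends $|A_0|$ vertices of $X$ onto $A_0$ and one vertex of $Y$ to $a$.
In the simplicial case add the corresponding maps for $A'$ too.
The zipper system is as follows.
\begin{enumerate}
\item For one fixed bundle, add all bijections from its subsets onto members of $\mathbb B$.
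\item Separate each literal from its negation, and each dummy from all other bundles.
\item Pick a representative $r(\ell)$ in each literal's bundle.
For each clause $(\ell_1,\ell_2,\ell_3)$ add $r(\ell_1)r(\ell_2)\Rightarrow r(\ell_1)r(\bar\ell_3)$.
\end{enumerate}

Suppose the instance has a solution.
Start from $\mathbb B$, taking the clique that contains $z$ twice in the simplicial case.
There are $k$ members, and $d$ of them contain $z$.
Put the true literals in one of these, the false literals in a second, and each dummy in one of its own.
Under the maps of items 1 and 2 all images are faces, and item 3 holds.
So this cover is closed.

Conversely, take a closed cover with at most $k$ members.
Each bundle has a \emph{home}, a member containing at least $h$ of its vertices.
By item 1, each $B\in\mathbb B$ lies in a member, and that member meets $V(H)$ in exactly $B$.
Such a member can meet $S$ only if $z\in B$.

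We claim that at most $d$ members meet $S$ and that $A$ is uncovered.
In the non-simplicial case this is clear, since all $k$ members are accounted for.
In the simplicial case there is at most one further member.
If it misses $S$, then $S$ lies in a single member, so $A$ and $A'$ are both covered.
That needs two further members, as $b$ and $b'$ are non-adjacent.
So the further member meets $S$, and its part in $H$ lies in the face $N[z]$.
The claim follows.

Hence, if $X$ is separated from $Y$, the home of $X$ misses $Y$.
The dummies occupy $d-2$ members that miss all literals, which leaves two members for the literals.
The homes of a literal and its negation are these two members, and each of the two bundles lies only in its own home.
This defines a truth assignment.
By item 3, no clause has three equal values. \qed
\end{proof}

\subsection{Floating vertices}

In this subsection $t(G)\ge1$, the maximal cliques of $G$ are given, and $\F$ is a minimum cover by maximal cliques.
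By minimality each member $P$ has a pinned vertex.
Fix one, and write $[v,P]$ for the edge joining it to $v\in P$.
A \emph{layout} is a cover obtained from $\F$ by deleting floating vertices from members.

\begin{lemma}\label{lem:layout}
In polynomial time one can find layouts $\U^1,\U^2,\U^3$, zipper systems $\Phi^1,\Phi^2,\Phi^3$, and at most three \emph{exceptional} vertices, such that:
\begin{enumerate}[label=(\alph*)]
\item each $\U^i$ alters at most one member of $\F$, and no member is altered by two of them;
\item every non-exceptional floating vertex of $\F$ floats in each $\U^i$;
\item every cover following $\U^i$ is closed under $\Phi^i$, and no cover with $\theta$ members that covers all edges is closed under $\Phi^i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose a cover with $\theta$ members covers all edges.
Each member has a pinned vertex, and equals the closed neighborhood of that vertex.
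So the cover is $\Sigma$, and $\F=\Sigma$.
Thus, unless $\Sigma$ is a cover that covers all edges, we can take $\U^i=\F$ and $\Phi^i=\varnothing$.

In the remaining case, take a minimal clique $A$ not covered by $\Sigma$; one exists as $t\ge1$.
Take $a_i$ and $K_i$ from Property~\ref{prop:sun}, and declare $a_1,a_2,a_3$ exceptional.
Let $p_i$ be a simplicial vertex of $K_i$.
It is not in $A$, since $A\not\subseteq K_i$.
Form $\U^i$ by deleting $A\setminus\{a_i\}$ from $K_i$.
Each deleted vertex lies in one of the other two members $K_j$, and in both unless it is exceptional.
This gives (a) and (b).

Let $\Phi^i$ consist of the map that sends $p_i$ to $a_i$ and fixes $A\setminus\{a_i\}$ pointwise.
It sends $K_i$ onto $A$, so $\Sigma$ is not closed.
In a cover following $\U^i$, the member containing $p_i$ has image $\{a_i\}$, and every other member contains its own image. \qed
\end{proof}

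Let $\U$ be any layout following $\U^i$.
By (c), once $\Phi^i$ is present, no closed cover with $\theta$ members covers a forbidden edge.
We \emph{enforce} $\U$ by adding $\Phi^i$ and forbidding all edges that $\U$ does not cover.
Every closed cover with $\theta$ members then follows $\U$.
Indeed, the $\theta$ chosen pinned vertices lie in different members, and each can be accompanied only by vertices of its own member of $\U$.
Conversely, every cover following $\U$ is closed under these maps.

\begin{lemma}\label{lem:sat}
Let $\varphi$ be a 3-CNF formula of length $m$.
Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $\F$ has at least $8(2m+3)^3$ floating pairs, or
\item we are given vertices $u,v$ lying together in $m+3$ members, and $m+1$ further vertices lying in three members each, with all these members distinct.
\end{enumerate}
Then one can build $\Phi$ in polynomial time so that $\opt(G,\Phi)\le\theta$ if and only if $\varphi$ is satisfiable.
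\end{lemma}
\begin{proof}
(a) We first find $m$ \emph{switches}.
A switch has a member $P$, vertices $u,v\in P$, and a member $Q\ne P$ containing $v$.
Put $s=2m+3$, and greedily take a maximal set of disjoint floating pairs.

Suppose it has at least $s$ pairs, and choose a member $P$ containing each.
Discard the pairs with an exceptional vertex.
Some $\U^i$ alters the chosen member for at most a third of the rest, leaving $m$ pairs that are floating pairs of $\U^i$.
For each of them, keep $v$ only in $P$ and one other member $Q$, and keep $u$ only in $P$ and one other member $R$.

Otherwise, each member has fewer than $2s$ floating vertices, and some vertex $u$ is in at least $4s^2$ floating pairs.
Repeatedly pick a partner $v$ of $u$, a member $P\ni u,v$ and another member $Q\ni v$, and discard all partners in $P\cup Q$.
This yields at least $m+2$ switches, with all members distinct.
Drop one so that no member of the others is altered in $\U^1$, and set aside the member $P$ of another as $R$.
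Keep each $v$ only in its $P$ and $Q$.
Keep $u$ only in $R$ and in the members $P$ of $m$ remaining switches.

Enforce the resulting layout.
Each switch can independently be put in any of three positions, in which $P$ contains only $u$, only $v$, or both.
An absent $v$ goes to $Q$, and an absent $u$ is covered by $R$; in the second case $u$ stays in $R$ throughout.
With these placements the edge $uv$ is covered only in the third position.

Give each variable $x$ a switch.
Identify the literal $x$ with the edge $[u,P]$, and $\bar x$ with $[v,P]$.
Forbid $uv$, and add $[v,Q]\Rightarrow[u,P]$.
Exactly one of the two literals is then covered.
Give each clause $\ell_1\vee\ell_2\vee\ell_3$ a switch, and add
\[
\bar\ell_1\Rightarrow[u,P],\qquad \bar\ell_2\Rightarrow[v,P],\qquad uv\Rightarrow\ell_3 .
\]
If $\ell_1$ and $\ell_2$ are false then $uv$ is covered, so $\ell_3$ is true.
Thus a closed cover with $\theta$ members gives a satisfying assignment.
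Conversely, given a satisfying assignment, put each variable's switch in the first or second position according to its value.
Put a clause's switch in the first position if $\ell_2$ is true, otherwise in the second if $\ell_1$ is true, and otherwise in the third.
The resulting cover is closed.

(b) In $\U^1$, at least $m+2$ of the members containing $u,v$ are unaltered, and so are the three members of each of $m$ further vertices.
Enforce $\U^1$ with each of these $m$ vertices kept only in its three members, and forbid $uv$.
Give each variable $x$ its own unaltered member $P\ni u,v$, and identify $x$ with $[u,P]$ and $\bar x$ with $[v,P]$.
Give each clause a further vertex $w$, with members $Q_1,Q_2,Q_3$, and add $[w,Q_r]\Rightarrow\ell_r$ for $r=1,2,3$.

In a closed cover with $\theta$ members, the covered literals are consistent and meet every clause.
Conversely, given a satisfying assignment, cover just the true literals, put each $w$ with a true literal of its clause, and cover $u$ and $v$ separately in two spare members. \qed
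\end{proof}

\subsection{Traps}

The last encoding prohibits a triangle while allowing all three of its edges.

\begin{definition}[trap]
A \emph{trap of order $m$} in $G$ consists of a spanning subgraph $H$, distinct vertices $w_1,\dots,w_m$, and the following objects in $H-\{w_1,\dots,w_m\}$: a cover $\U$ with $k$ members, a triangle $\sigma$, a vertex set $I$, and a set $\Tri$ of at most four triangles.
We require that $H=G$ or $k<\ecc(G)$, and that:
\begin{enumerate}[label=(\alph*)]
\item $\U$ covers every edge of every triangle in $\Tri$, but does not cover $\sigma$;
\item $|I|+|\Tri|=k+1$, and no clique of $H$ contains two of these $k+1$ vertices and triangles;
\item $\U$ has $3m$ disjoint nonempty members $P_j,Q_j,Q_j'$ such that $P_j\cup\sigma$, $Q_j\cup\{w_j\}$ and $Q_j'\cup\{w_j\}$ are cliques of $H$, and $P_j$ misses $\sigma$ and contains a vertex $p_j\in I$.
\end{enumerate}
\end{definition}

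\begin{lemma}\label{lem:trap}
Given a 3-CNF formula $\varphi$ of length $m$ and a trap of order at least $4m$, one can build $\Phi$ in polynomial time so that $\opt(G,\Phi)\le k$ if and only if $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
Forbid the edges outside $H$, and map $\sigma=\{s_1,s_2,s_3\}$ onto each triangle in $\Tri$.
Encode four disjoint copies of $\varphi$ as follows.
Give each variable $x$ its own $w_j$.
The edges from $w_j$ to $Q_j$ \emph{stand for} $x$, and all other edges at $w_j$ stand for $\bar x$.
Give each clause $\ell_1\vee\ell_2\vee\ell_3$ its own $p_j$, and add $e\Rightarrow p_js_r$ for each $r$ and every edge $e$ standing for $\bar\ell_r$.

Given a satisfying assignment, start from $\U$.
Add $w_j$ to $Q_j'$ if its variable is false, and to $Q_j$ otherwise.
For each clause, add $s_r$ to its $P_j$ whenever $\ell_r$ is false.
No member contains $\sigma$, so by (a) the cover is closed.

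Conversely, take a closed cover with at most $k$ members.
Its members are cliques of $H$, so by (b) it does not cover $\sigma$.
Choose one member containing each vertex of $I$.
These are distinct, and at most three members remain.
Say that a remaining member \emph{spoils} a copy of $\varphi$ if it equals $\{w_j\}$, or contains $p_j$, for a $w_j$ or $p_j$ used by that copy.
A member spoils at most one copy, so some copy is unspoiled.

In that copy, each $w_j$ lies in a covered edge and each $p_j$ lies in only one member.
Make $x$ true exactly when an edge standing for $x$ is covered.
If a literal is false, some edge standing for its negation is covered.
A false clause would therefore put all of $\sigma$ in the member containing its $p_j$, which is impossible. \qed
\end{proof}

\section{Connecting tameness and the encodings}

We now show that a hereditary class on which $\kappa$ is unbounded admits one of the encodings.
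There are two difficulties.
The graphs with large $\kappa$ may be enormous, while a reduction needs small graphs that it can write down.
Also, passing to an induced subgraph may make a clique simplicial and so destroy every frame.

\subsection{Extracting small graphs}

Ramsey's theorem~\cite{ramsey} deals with the first difficulty.
Fix a hereditary class $\cls$.
Suppose we have arbitrarily long lists of tuples of bounded length, each list drawn from one graph of $\cls$.
The \emph{type} of two tuples records the equalities and adjacencies among their entries.
There are finitely many types.
So there is one type such that, for every $n$, some list has a sublist of $n$ tuples in which any two, taken in order, have that type.

The graph $H_n$ induced by this sublist belongs to $\cls$.
It depends only on $n$ and the type, so it can be constructed in time polynomial in $n$.
We say that $H_n$ is \emph{extracted} from the tuples.
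Each coordinate is either \emph{constant} across the sublist, or its value in one tuple occurs in no other tuple.
Indeed, if entry $\alpha$ of each tuple equals entry $\beta$ of each later tuple, then comparing three tuples shows that both coordinates are constant.

For the second difficulty, let $M$ be a non-simplicial maximal clique of $G$.
For $a\in M$ and $y\notin M$, draw an arc $a\to y$ if they are adjacent, and $y\to a$ if they are not.
Every vertex has an out-neighbor, because $M$ is non-simplicial and maximal.
Call a nonempty set $X$ \emph{$M$-stable} if each of its vertices has an out-neighbor in $X$.
Unions of $M$-stable sets are $M$-stable.

\begin{lemma}[Preserving a frame]\label{lem:stable}
\begin{enumerate}[label=(\alph*)]
\item If $X$ is $M$-stable, then $M\cap X$ is a non-simplicial maximal clique of $G[X]$.
\item Every vertex lies in an $M$-stable set of at most six vertices.
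\item Let $Z_1,\dots,Z_r$ be distinct members of $\F_M$, and let $S_i\subseteq Z_i$.
There is an $M$-stable set $X_0$, of size bounded in terms of $r$ and $\sum|S_i|$, such that for every $M$-stable $X\supseteq X_0$ the sets $S_i$ lie in distinct members of the frame $\F_{M\cap X}$ of $G[X]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each vertex of $X\setminus M$ has a non-neighbor in $M\cap X$, so that clique is maximal.
Each of its vertices has a neighbor outside it, so none is simplicial.

(b) The ends of any three-step directed path lie on opposite sides, so an arc joins them.
Some directed cycle is reachable from the given vertex $v$.
If it has more than four vertices, such an arc produces a shorter cycle.
So a 4-cycle is reachable.
Take a shortest path $v=v_0,\dots,v_q$ to any 4-cycle.
If $q\ge3$, the arc between $v_0$ and $v_3$ either shortens the path or puts $v$ on a 4-cycle.
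Hence $q\le2$, and the path and cycle form the required set.

(c) Take the sets $S_i$, a vertex of each $Z_i\setminus M$, and for each $i\ne j$ a non-adjacent pair with one vertex in $Z_i$ and one in $Z_j$.
Extend this set to an $M$-stable one by (b).
Maximal cliques of $G[X]$ containing the sets $Z_i\cap X$ differ from one another and from $M\cap X$. \qed
\end{proof}

A floating pair of $\F_M$ involves at most three members.
By (c), it has an $M$-stable \emph{witness} of bounded size, and remains a floating pair in every $M$-stable set containing the witness.

\subsection{Finding an encoding}

\begin{theorem}[Hardness]\label{thm:hard}
Every hereditary class $\cls$ on which $\kappa$ is unbounded is hard.
\end{theorem}
\begin{proof}
Suppose $\cls$ is not hard.
We bound the quantities in Definition~\ref{def:tame} one after another.
When a step splits into finitely many cases, we keep a case that occurs for arbitrarily long lists.

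\smallskip\noindent\emph{Step 1: $\omega$ is bounded on the graphs of $\cls$ with $\gap\ge2$.}
Suppose not.
In each such graph choose maximal cliques $M\ne M'$ such that every vertex lies in a third maximal clique.

First suppose $|M|$ and $|M'|$ stay bounded as $\omega$ grows.
Start with $M\cup M'$.
For each of its vertices take a third maximal clique through it, and add a vertex of that clique outside $M$ and one outside $M'$.
The resulting set $X$ has bounded size, and every induced subgraph containing $X$ has $\gap\ge2$.
A large clique has many vertices outside $X$ with the same neighbors in $X$.
There are finitely many possibilities for the graph on $X$ and one such vertex, so Lemma~\ref{lem:twins} makes $\cls$ hard.

So we may assume $|M'|$ is unbounded.
Any two vertices of $M'$ form a floating pair of $\F_M$.
Take many disjoint pairs $\{u,v\}\subseteq M'$, with the vertices $u$ all inside $M$ or all outside it.
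For each pair form an $M$-stable tuple containing $u$, $v$, a witness, and an out-neighbor $u^+$ of $u$.
If the vertices $u$ are inside $M$, use the same $u^+\in M'\setminus M$ every time.
Extract, and index the tuples in order.

Suppose $u_j\to u_i^+$ holds neither for $i<j$ nor for $i>j$.
Then the $u_j$ are outside $M$, and $u_j$ is adjacent to $u_i^+$ whenever $i\ne j$.
So $u_1,u_2,u_1^+,u_2^+$ induce a $C_4$, and $u_3,u_4,\dots$ are twins adjacent to all of it.
A $C_4$ joined to one vertex has $\gap=2$, and Lemma~\ref{lem:twins} applies.

Otherwise, reversing the order if necessary, $u_j\to u_1^+$ for all $j>1$.
The first $n$ tuples together with $u_{n+1}$ then form an $M$-stable set.
The graph $G_n$ that it induces has $t\ge1$.
If some $G_n$ has $\gap\ge2$, then Lemma~\ref{lem:twins} applies, with $z=u_{n+1}$ and its twins $u_{n+2},u_{n+3},\dots$.
If not, every $G_n$ has $\gap=1$, and $t\le2$ by Property~\ref{prop:basic}(b).
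One of its frames is a minimum cover with at least $n$ floating pairs, and Lemma~\ref{lem:sat}(a) makes $\cls$ hard.

\smallskip\noindent\emph{Step 2: $\min(t,\vc)$ is bounded on $\cls$.}
Suppose not.
By Property~\ref{prop:basic}(b) and Step~1, the graphs concerned have bounded $\omega$.
They have large matchings and, by Property~\ref{prop:basic}(a), many incomparable edges.
Form tuples $(x,a,b,y,p,q)$ in which the edges $ab$ are distinct and incomparable, $x\in N[a]\setminus N[b]$, $y\in N[b]\setminus N[a]$, and the edges $pq$ are disjoint.
Extract.

The values of a non-constant coordinate are independent, since $\omega$ is bounded.
If non-constant entries of different tuples are adjacent, then $H_{2n}$ contains an induced $K_{n,n}$: take one coordinate from the first $n$ tuples and the other from the last $n$.
Assume they are never adjacent.
The coordinates $p$ and $q$ are non-constant, and so is at least one of $a$ and $b$.
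Up to symmetry there are four cases.
\begin{itemize}
\item None of $x,a,b,y$ is constant. Then they induce $nP_4$ or $nC_4$.
\item $x$ is constant, but $a$ and $b$ are not. Then $x$ and the edges $ab$ induce a spider.
\item $a$ is constant, but $y$ is not. Then $a$ and the edges $by$ induce a spider.
\item $a$ and $y$ are constant. With the $b$ of $n$ tuples and the $pq$ of $n$ others, they induce a graph of family (iv).
\end{itemize}
In every case Lemma~\ref{lem:cut} makes $\cls$ hard.

\smallskip
Fix a constant $c$ exceeding the bounds from Steps 1 and 2.
Call a graph \emph{large} if it has $c+1$ disjoint edges.
Large graphs of $\cls$ have $t\le c$, so their frames can be enumerated in polynomial time.
All other graphs have $\vc\le2c$.

\smallskip\noindent\emph{Step 3: the frames of large graphs of $\cls$ have boundedly many floating pairs.}
Suppose not.
Then frames of the form $\F_M$ have unboundedly many.
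For $\gap=1$ there are no other frames.
For $\gap\ge2$ this follows from Step~1 and Property~\ref{prop:basic}(c), as $\F_M$ includes $\Sigma$.

For each floating pair of $\F_M$, form an $M$-stable tuple containing a witness and $c+1$ disjoint edges.
The extracted graph $H_n$ is large and has a frame with at least $n$ floating pairs.
If $\gap(H_n)=1$, this frame is a minimum cover.
Otherwise $\omega(H_n)\le c$, and by Property~\ref{prop:basic}(c) every minimum cover by maximal cliques has at least $n-2c^3$ floating pairs.
Lemma~\ref{lem:sat}(a) makes $\cls$ hard.

\smallskip
Increase $c$ to exceed this bound as well.
Call a vertex \emph{shared} if it lies in two or more simplicial cliques.
Call it \emph{lonely} if, in addition, none of these cliques contains another shared vertex.
In a large graph with $t\ge1$, all but at most $2c$ shared vertices are lonely.

Since $\kappa$ is unbounded, there are large graphs with $t\ge1$ in which (H), (D) and (B) all fail for arbitrarily large constants.
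Steps 4 and 5 treat the two ways in which (B) can fail.
In both, we use that simplicial vertices of different simplicial cliques are non-adjacent, and that they stay simplicial in induced subgraphs.

\smallskip\noindent\emph{Step 4: an edge $uv$ lies in many simplicial cliques, and many vertices lie in three or more.}
Fix a non-simplicial maximal clique $M$.
Form $M$-stable tuples, each containing $u$, $v$, a simplicial vertex of a new simplicial clique through $uv$, a new lonely vertex $w$, and simplicial vertices of three simplicial cliques through $w$.
For $n>c$ the extracted graph $H_n$ is large, so $1\le t(H_n)\le c$.
The $4n$ chosen simplicial vertices give distinct members in any minimum cover of $H_n$ by maximal cliques.
Lemma~\ref{lem:sat}(b) makes $\cls$ hard.

\smallskip\noindent\emph{Step 5: a blocked triangle $\sigma$ lies in many simplicial cliques, and many vertices are shared.}
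Call those cliques \emph{pages}.
The shared vertices of a page are not lonely, so we may keep only pages that have the same set $D\supseteq\sigma$ of shared vertices.
Each tuple will contain $\sigma$, a simplicial vertex $p$ of a new page, a new lonely vertex $w$, and simplicial vertices $q,q'$ of two simplicial cliques through $w$.
We find a trap of order $n-O(1)$ in $H_n$, in polynomial time.
Lemma~\ref{lem:trap} then gives the final contradiction.

\smallskip\noindent\emph{Case 5a: $G$ has a sun with $T\not\subseteq D$ in which each $y_i$ is non-adjacent to $a_i$.}
Let $X$ be the union of $\sigma$ and this sun.
Discard the pages that meet $X\setminus D$, and the lonely vertices whose simplicial cliques meet $X$.
Each vertex of $X$ accounts for at most one of each.
Add $X$ to every tuple and extract.

Take $H=H_n$, let $I$ consist of all the vertices $p,q,q'$, and let $\Tri$ consist of $T$ and those $S_i$ not contained in $D$.
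The members of $\U$ are these $S_i$ and the singletons from $I$, with one change.
For each edge of the clique $D\cap X$, set aside one tuple, add the edge to its $\{p\}$, and add its $w$ to its $\{q\}$.
The other tuples supply $w_j,P_j,Q_j,Q_j'$.

Each $S_i$ is a member or lies in $D\cap X$.
So $\U$ covers every vertex of $X$ and every edge of $T$, but it does not cover $\sigma$.
The neighbors in $X$ of a vertex of $I$ all lie in $D$.
The union of any two triangles of $\Tri$ contains some pair $a_i,y_i$.
Hence this is a trap.

\smallskip\noindent\emph{Case 5b: $G$ has no such sun.}
Then every induced subgraph containing one of the vertices $p$ has $\ecc=\mu$.
Otherwise some cover of it by maximal cliques covers all edges but has a minimal uncovered clique $A$.
The simplicial clique of $p$ is a member, so $A\not\subseteq D$.
Property~\ref{prop:sun}, applied to a triangle of $A$ not contained in $D$, would put us in Case~5a.

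We next enlarge the tuples so that $\sigma$ stays blocked in $H_n$.
Let $\F$ be a frame of $G$ showing that it is blocked.
If $\gap(G)=1$, then $\F=\F_M$ for some $M$.
Add to each tuple the set given by Lemma~\ref{lem:stable}(c) for $S_1,S_2,S_3$, and make the tuple $M$-stable.

If $\gap(G)\ge2$, then $\omega(G)\le c$.
Add to each tuple the whole cliques $N[p],N[q],N[q']$, the three members containing the $S_i$, and one member of $\F$ through each vertex of each non-simplicial maximal clique.
Now $V(H_n)$ is a union of members of $\F$ and contains all $t(G)$ non-simplicial maximal cliques of $G$.
Suppose it contains $s$ simplicial cliques of $G$.
Then $\mu(H_n)\ge s+t(G)$, while fewer than $s+t(G)$ members of $\F$ lie inside it.
These members form a frame of $H_n$, and $\sigma$ is blocked.

For $n>c$ the graph $H_n$ is large.
So we can find, by enumeration, a frame of $H_n$ and a sun that block $\sigma$.
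Let $M_i\supseteq S_i$ be the three members, and let $X$ be the union of $\sigma$ and the sun.
For each $p$, $q$ and $q'$, choose a member containing it.
Ignore the at most twelve tuples in which one of $p,w,q,q'$ lies in $X$, or in which a chosen member is some $M_i$.
Set aside three more tuples as spares.
The rest supply the vertices $w_j$ and $p_j$.

Obtain $\U$ from the frame as follows.
\begin{enumerate}
\item Delete $X$ and the $w_j$ from all members.
Keep every other vertex in just one member, using the chosen member for $p$, $q$ and $q'$.
\item Put $S_i$ back into $M_i$ whenever $S_i\ne\sigma$.
\item Put the three edges of $\sigma$ into the members of the three spare vertices $p$, one in each, and drop empty members.
\end{enumerate}
The number $k$ of members is less than $\mu(H_n)=\ecc(H_n)$.
Let $P_j,Q_j,Q_j'$ be what remains of the chosen members.
Let $H$ consist of the edges covered by $\U$ and the edges required by condition (c) of a trap.
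Let $\Tri$ consist of $T$ and the $S_i$ different from $\sigma$.
Let $I$ contain one vertex outside $X$ from each member that did not receive an $S_i$, taking $p_j$ from $P_j$.

Conditions (a) and (c) hold by construction, and $|I|+|\Tri|=k+1$.
In $H$, the set $I$ is independent and its neighbors in $X$ lie in $\sigma$, which is not in $\Tri$.
Every edge of $H$ inside $X$ lies in $\sigma$ or in some $S_i$, so no pair $a_i,y_i$ is an edge of $H$.
This gives (b), and we have a trap. \qed
\end{proof}

\section{Main result: the dichotomy}

A connected compatibility graph forces all outputs to be equal, so it is complete and has $t=0$.
Only the disconnected graphs of a class can therefore matter.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\cls$ be any hereditary class of graphs, and consider \FM{} on filters whose compatibility graph is in $\cls$, with the alphabet part of the input.
If $\kappa$ is bounded on the disconnected graphs of $\cls$, the problem is solvable in polynomial time.
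Otherwise it is NP-complete, even for filters with two outputs.
\end{theorem}
\begin{proof}
The first statement is Theorem~\ref{thm:alg}.
Membership in NP follows from Lemma~\ref{lem:cover}.
For hardness, apply Theorem~\ref{thm:hard} to the class of all induced subgraphs of disconnected graphs of $\cls$.
If a graph $G$ in this class is connected, then $G+K_1\in\cls$, and adding the isolated vertex raises $\opt$ by exactly one.
So the disconnected graphs of $\cls$ form a hard class, and Lemma~\ref{lem:real}(a) supplies the filters. \qed
\end{proof}

The criterion simplifies for the most familiar classes.
Graphs with no incomparable edge, equivalently with no induced $P_4$ or $C_4$, are called \emph{trivially perfect}~\cite{golumbic}.

\begin{corollary}\label{cor:union}
Let $\cls$ be hereditary and closed under disjoint union.
If all its graphs are trivially perfect, \FM{} on $\cls$ is polynomial.
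Otherwise it is NP-complete, even with two observations and two outputs.
\end{corollary}
\begin{proof}
In the first case $t=0$ by Property~\ref{prop:basic}(a).
In the second, $\cls$ contains every $nP_4$ or every $nC_4$.
Apply Lemmas~\ref{lem:cut} and~\ref{lem:real}(b). \qed
\end{proof}

\begin{corollary}
For a fixed graph $H$, \FM{} on compatibility graphs with no induced $H$ is polynomial if $H$ is an induced subgraph of $P_3+K_1$, and is NP-complete otherwise.
\end{corollary}
\begin{proof}
A disconnected graph with no induced $P_3+K_1$ is a disjoint union of cliques, so it has $t=0$.

For the converse, four families are hard by Lemmas~\ref{lem:cut} and~\ref{lem:twins}: $nP_4$; $nC_4$; $K_{n,n}+K_1$; and $C_4$ joined to $K_n$, with an isolated vertex added.
If one of them avoids $H$, Lemma~\ref{lem:real}(a) gives hardness.
So suppose $H$ occurs in all four.
By the first two, its components are paths on at most three vertices.
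By the third, if $H$ has an edge then it is one such path plus at most one isolated vertex.
By the fourth, if $H$ has no edge then it has at most three vertices.
Either way $H$ is an induced subgraph of $P_3+K_1$. \qed
\end{proof}

Ordinary clique cover is also polynomial when $P_4$ is excluded~\cite{kral}; the zippers remove that case.
Finally, we describe the place of $\kappa$ among graph parameters.

\begin{corollary}\label{cor:param}
\begin{enumerate}[label=(\alph*)]
\item Assume $\mathrm{P}\ne\mathrm{NP}$, and let $\pi$ be a nonnegative integer graph parameter that does not increase on induced subgraphs.
Then \FM{} is polynomial for every fixed bound on $\pi(G_\Fil)$ if and only if $\kappa$ is bounded by a function of $\pi$ on disconnected graphs.
\item \FM{} is $\mathrm{W}[1]$-hard when parameterized by $\vc(G_\Fil)$, and hence by $\kappa(G_\Fil)$.
\end{enumerate}
\end{corollary}
\begin{proof}
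(a) Apply Theorem~\ref{thm:main} to each class $\{G:\pi(G)\le j\}$.

(b) We reduce from \textsc{Multicolored Independent Set}, which is $\mathrm{W}[1]$-hard~\cite{cygan}.
Let the color classes be $V_1,\dots,V_r$.
For each $i$ take a star with center $c_i$ and leaves $V_i$.
Add two non-adjacent hubs $h,h'$.
For each edge $uv$ with $u\in V_i$, $v\in V_j$ and $i<j$, add a vertex $z$ adjacent to both hubs, with $c_iu\Rightarrow hz$ and $c_jv\Rightarrow h'z$.
Add two spare vertices adjacent to both hubs.
The graph is disconnected and has $\vc\le r+2$.

Let $I$ be the independent set of all vertices other than centers and hubs.
In a cover with $|I|$ members, each member contains one vertex of $I$, and each vertex of $I$ lies in one member.
So each center is covered together with a leaf, and no $z$ is covered together with both hubs.
If the cover is closed, choosing one such leaf in each class gives an independent set.
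Conversely, a multicolored independent set gives such a closed cover, with the spare vertices covering the hubs.
Apply Lemma~\ref{lem:real}(a). \qed
\end{proof}

\section{Conclusion and outlook}

For hereditary conditions on the compatibility graph, we now know when filter reduction is easy.
Either the maximal cliques cannot be improved upon, or the graph has a small vertex cover, or the choice of where to place the floating vertices reduces to one of three tractable kinds of Boolean formula.
Outside these cases the zippers can express an NP-complete problem.
In particular, bounding the degree, the treewidth, the clique cover number, or the number of incomparable edges does not suffice for tractability unless $\mathrm{P}=\mathrm{NP}$.

Several questions remain.
For classes not closed under disjoint union, our reductions use an alphabet that grows with the input.
With a fixed alphabet the boundary is different: a bounded number of maximal cliques, for example, then permits exhaustive search.
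We have also not determined on which classes the exponent can be made independent of $\kappa$, nor treated filters whose states allow several outputs.
Beyond these, the dichotomy indicates where to look next.
New tractable cases must restrict the transitions themselves, as the height and width of~\cite{fpt} do, or rely on graph properties that are not hereditary.

\end{document}
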